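\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title[Narrow networks for words in groups]{Narrow networks for words in groups: conjugation symmetry, matrix non-rigidity and generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every finite group $G$ of order $n$ and every word in two letters, some two-layer Hadamard network of width $O(nh^{-c})$ predicts the word operation with accuracy $1-O(h^{-c})$. Here $h$ is the largest order of an abelian subgroup of $G$, and $c>0$ and the implied constants are absolute. The width is at most $ne^{-\Omega(\sqrt{\log n})}$ for all groups and $n^{1-\Omega(1)}$ for simple groups of Lie type, however long the word is. A random operation needs width $\Omega(n)$. It follows that any network which maximizes training accuracy under this width limit generalizes, with high probability, from a vanishing fraction of the table. The proof combines the conjugation symmetry of words with ideas from matrix non-rigidity. For group multiplication we also prove generalization at widths which allow zero loss, for networks whose outputs satisfy a size condition, using the fact that the exponent of matrix multiplication is below $8/3$. The results are asymptotic and statistical. They do not assert that gradient descent finds these networks.
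\end{abstract}

\maketitle

\section{Introduction, contribution}

\subsection{Background and motivation}
A small neural network which is shown part of the multiplication table of a finite group can often complete the rest \cite{power,gromov,chughtai}. Shutman, Louidor and Tessler \cite{slt} found the same behavior for \emph{word operations}, such as $w(a,b)=aba^{-1}ba^2b^3ab^{-1}$, in every group and for every word that they tried. Their explanation is that the tensor of a word tends to have low rank, so that a network can represent it with limited width, and that such a representation generalizes. They support this with rank bounds computed from the fusion tables of particular groups, and with experiments on a bilinear network which they call the Hadamard model.

It is not clear how to turn this explanation into a theorem. For a group of order $n$, a network of width $m$ has $3mn$ parameters, and the table has $n^2$ cells. Counting parameters can therefore give generalization only when $m$ is well below $n$. A rank bound which is merely small compared with $n^2$ does not reach this range, and even the tensor of the word $ab$ has rank at least $n$. The scale $n$ is a real obstacle, because a network of width $n+1$ can predict \emph{any} table with perfect accuracy.

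This suggests the following question. \emph{Can every word in every finite group be predicted accurately by a network which is too narrow to memorize?}

For a short word in a group with a faithful unitary representation of small dimension $d$, the answer is yes. If $\chi$ is the character, then the score $\Re\chi(w(a,b)c^{-1})$ is largest at $c=w(a,b)$, and it expands into $O(d^{|w|+1})$ neurons. For long words there is reason for doubt. By a theorem of Hall \cite{hall}, in a non-abelian finite simple group the values of a word can be prescribed arbitrarily on one generating pair from each orbit of the automorphism group. On generating pairs, such a word can be as disordered as its symmetry allows. A positive answer must therefore get its saving from symmetry alone, in an architecture which has no group symmetry built into it.

\subsection{Contribution}
We answer the question positively, with accuracy tending to one. Let $h$ be the largest order of an abelian subgroup of $G$. Theorem~\ref{t:main} gives, for every word, a network of width $O(nh^{-c})$ which errs on a fraction $O(h^{-c})$ of the table. Nothing in these bounds depends on the word. By a theorem of Pyber, $h$ grows faster than every power of $\log n$, so the saving is large enough for parameter counting to apply in every group.

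We deduce in Theorem~\ref{t:learn} that a limit on the width is by itself a sufficient inductive bias for all word operations. Given a random sample of $n^2h^{-c/2}$ cells, every network which maximizes training accuracy under the limit has vanishing test error, with high probability. No bound on the weights is needed. For simple groups of Lie type the sample is a polynomially small fraction of the table.

The mechanism differs from the fusion sparsity studied in \cite{slt}. Conjugation by commuting elements arranges the rows and columns of the table into Boolean cubes. On a pair of cubes, a suitably encoded label is a function of $x-y$ multiplied by a character. Matrices of this kind may have full rank, but we show that they are close to matrices of much smaller rank outside a small set of entries. The network gives up on that set. Elements with small conjugation orbits are treated separately, using their large centralizers.

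Finally, we turn to the multiplication word and to widths above $n$, where zero loss is possible and parameter counting says nothing. Theorem~\ref{t:spread} shows that a network whose output tensor is not too large or too concentrated behaves as if it had about $mn^{2/3}$ parameters. This gives generalization up to width about $n^{4/3}$. Fast matrix multiplication places the multiplication tensor of every finite group below that threshold.

\section{Learning task and model}

\subsection{Learning task}
Throughout, $G$ is a finite group of order $n\ge2$. A \emph{word} $w$ is a finite product of the letters $a^{\pm1},b^{\pm1}$, and we also write $w:G\times G\to G$ for the operation that it defines. For any operation $f:G\times G\to G$, let $\delta_f(a,b,c)$ equal $1$ if $c=f(a,b)$ and $0$ otherwise. A \emph{sample} $\cS$ consists of $N$ independent uniform pairs $(a,b)\in G\times G$, each labeled by $f(a,b)$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

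\subsection{The Hadamard model}
A network of width $|W|=m$ has weights $W=(A,B,C)$, with $A,B,C\in\bbR^{m\times G}$. On the one-hot input $(a,b)$ it gives the label $c$ the score
\begin{equation}\label{e:model}
T_W(a,b,c)=\sum_{i=1}^m A_{i,a}B_{i,b}C_{i,c}.
\end{equation}
Thus networks of width at most $m$ implement exactly the real tensors of rank at most $m$.

The two-layer perceptron with square activation has scores $\sum_i(A_{i,a}+B_{i,b})^2C_{i,c}$. It can reproduce \eqref{e:model} with width $2m$, since $4xy=(x+y)^2-(x-y)^2$. Its scores are also cubic polynomials in the weights. Theorems~\ref{t:main} and~\ref{t:learn} therefore hold for this model too, with the same proofs and twice the width.

\subsection{Accuracy}
The network is \emph{correct} at $(a,b)$ if $T_W(a,b,f(a,b))>T_W(a,b,c)$ for all $c\ne f(a,b)$. We write $\err(W)$ for the fraction of $G\times G$ on which it is not correct, and $\err_\cS(W)$ for the corresponding fraction of the sample. Accuracy is one minus the error.

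\section{Background on characters, abelian subgroups and sign patterns}

\subsection{Characters}
A \emph{character} of a finite abelian group $\Gamma$ is a homomorphism to the unit circle. Every character of a subgroup $\Gamma_0$ extends to $\Gamma$. The indicator of a coset $s_0\Gamma_0$ is the average of the functions $s\mapsto\chi(s_0^{-1}s)$ over the $[\Gamma:\Gamma_0]$ characters which are trivial on $\Gamma_0$.

\subsection{Abelian subgroups}
Let $h(G)$ be the largest order of an abelian subgroup of $G$. Pyber \cite{pyber} proved that there is an absolute constant $c_0>0$ such that
\begin{equation}\label{e:pyber}
h(G)\ge e^{c_0\sqrt{\log n}}
\end{equation}
for every group of order $n$. Many groups do much better. The symmetric and alternating groups of degree $r$ contain $\lfloor r/3\rfloor$ disjoint $3$-cycles, so they have $h(G)\ge n^{\Omega(1/\log\log n)}$. A simple group of Lie type of rank $r$ over the field with $q$ elements has order $q^{O(r^2)}$ and an abelian unipotent subgroup of order $q^{\Omega(r^2)}$; see \cite{barry,vdovin}. For these groups $h(G)\ge n^{\Omega(1)}$.

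\subsection{Sign patterns and concentration}
If $M\ge P$, then $M$ real polynomials of degree at most $d$ in $P$ variables take at most $(8edM/P)^P$ sign patterns in $\{-,0,+\}^M$. This is the form of Warren's theorem \cite{warren} given in \cite{gj}. If $M<P$, there are at most $3^P$ patterns. For cubic polynomials the number of patterns is thus always at most
\begin{equation}\label{e:warren}
(66M)^P.
\end{equation}
We also use Hoeffding's inequality. A sum of $t$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/(t\ell^2))$.

\section{Analysis}\label{s:analysis}

All proofs are given in Appendix~\ref{s:proofs}.

\subsection{The width needed to memorize}
The following standard facts show that, as far as accuracy is concerned, memorization takes width of order $n$.

\begin{proposition}\label{p:count}
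$ $
\begin{enumerate}
\item For every operation $f$ there is a network with $|W|\le n+1$ and $\err(W)=0$.
\item If $f$ is a uniformly random operation, then with probability tending to one as $n\to\infty$, every network with $|W|\le n/100$ has $\err(W)\ge1/2$.
\item For every $f$ and $m\ge1$, with probability at least $1-1/n$ over $\cS$, all networks with $|W|\le m$ satisfy
\[
|\err(W)-\err_\cS(W)|\le5\sqrt{\frac{mn\log n}{N}}.
\]
\end{enumerate}
\end{proposition}

\subsection{The width needed for words}
Our main result is that every word can be predicted well below this scale.

\begin{theorem}\label{t:main}
There are absolute constants $c\in(0,1)$ and $C_0\ge1$ with the following property. For every finite group $G$ of order $n$ and every word $w$ in two letters, there is a network $W$ with
\[
|W|\le C_0\,n\,h(G)^{-c},\qquad \err(W)\le C_0\,h(G)^{-c}.
\]
\end{theorem}

Combining it with Proposition~\ref{p:count} gives generalization.

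\begin{theorem}\label{t:learn}
Let $G$ and $w$ be arbitrary, let $h=h(G)$, and put
\[
m=\lceil C_0nh^{-c}\rceil,\qquad N=\lceil n^2h^{-c/2}\rceil.
\]
With probability at least $1-1/n$ over a sample of size $N$, the following hold.
\begin{enumerate}
\item Every network of width at most $m$ has $|\err(W)-\err_\cS(W)|=O(h^{-c/5})$.
\item Every network which minimizes $\err_\cS$ among those of width at most $m$ has $\err(W)=O(h^{-c/5})$.
\end{enumerate}
\end{theorem}

The lower bounds on $h(G)$ now give the following rates as $n\to\infty$.

\begin{corollary}
Uniformly over all words, the relative width $m/n$, the data fraction $N/n^2$ and the error bounds in Theorem~\ref{t:learn} are at most
\[
\begin{cases}
e^{-\Omega(\sqrt{\log n})}&\text{for all finite groups},\\
n^{-\Omega(1/\log\log n)}&\text{for symmetric and alternating groups},\\
n^{-\Omega(1)}&\text{for finite simple groups of Lie type}.
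\end{cases}
\]
\end{corollary}

The rest of this section develops the construction. It uses only two properties of words. Writing $s\cdot a=sas^{-1}$, the first is
\begin{equation}\label{e:conj}
w(s\cdot a,s\cdot b)=s\cdot w(a,b).
\end{equation}
The second is that, if $z$ commutes with both $a$ and $b$, then
\begin{equation}\label{e:cent}
w(az,b)=w(a,b)z^{e_a},\qquad w(a,bz)=w(a,b)z^{e_b},
\end{equation}
where $e_a$ and $e_b$ are the exponent sums of the two letters in $w$.

\subsection{From networks to matrices}
Suppose that a finite abelian group $H$ acts on the set $G$. An \emph{orbit character} is a function $\phi$ from $G$ to the unit circle such that
\[
\phi(s\cdot c)=\chi_c(s)\phi(c)\qquad(s\in H,\ c\in G),
\]
where $\chi_c$ is a character of $H$ which depends only on the orbit of $c$. We shall use two actions, conjugation and right multiplication. In either case a few orbit characters suffice to encode the labels.

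\begin{lemma}\label{l:code}
For any such action there are $k=\lceil17\log n\rceil$ orbit characters $\phi_1,\dots,\phi_k$ with
\[
\frac1k\Re\sum_{j=1}^k\phi_j(c)\overline{\phi_j(c')}\le\frac12\qquad\text{for all }c\ne c'.
\]
\end{lemma}

Let $M$ be a complex matrix whose rows and columns are indexed by subsets of $G$. We call $M$ \emph{$\epsilon$-reducible} if there is a matrix $L$ of rank at most $\epsilon n$ such that $|L(a,b)-M(a,b)|\le1/10$ for all but at most $\epsilon n^2$ entries. The exceptional entries of $L$ may be arbitrarily large. Reducibility passes to submatrices and transposes.

\begin{lemma}\label{l:decode}
Let $X,Y\subseteq G$, and let $\phi_1,\dots,\phi_k$ be as in Lemma~\ref{l:code}. Suppose that each matrix $(\phi_j(w(a,b)))_{a\in X,b\in Y}$ is $\epsilon$-reducible. Then there is a network of width at most $4k\epsilon n$ whose scores vanish outside $X\times Y$, and which is correct at all but at most $k\epsilon n^2$ pairs in $X\times Y$.
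\end{lemma}

\subsection{Two lemmas on the Boolean cube}
For $x\in\{0,1\}^t$ write $|x|=\sum_ix_i$ and $x^S=\prod_{i\in S}x_i$. Let $\zeta$ be a primitive cube root of unity, and define
\begin{align*}
U&=\operatorname{span}\big\{x\mapsto\zeta^{j|x|}x^S:\ j\in\bbZ_3,\ |S|\le29t/60\big\},\\
\Pi&=\Big\{(x,y)\in\{0,1\}^t\times\{0,1\}^t:\ \sum_ix_iy_i>4t/15\Big\}.
\end{align*}
Since $29/60=1/2-1/60$ and $4/15=1/4+1/60$, Hoeffding's inequality gives
\begin{equation}\label{e:small}
\dim U\le3\cdot2^te^{-t/1800},\qquad|\Pi|\le4^te^{-t/1800}.
\end{equation}

The first lemma is the source of the saving in width.

\begin{lemma}\label{l:toeplitz}
Let
\[
M(x,y)=\sum_{|S|\le t/60}f_S(x-y)\,y^S\qquad(x,y\in\{0,1\}^t),
\]
where the $f_S:\{-1,0,1\}^t\to\bbC$ are arbitrary. Then $M=L_1+L_2$ outside $\Pi$, where every column of $L_1$ and every row of $L_2$ belongs to $U$.
\end{lemma}

It matters that $U$ and $\Pi$ do not depend on $M$. We shall apply the lemma to all blocks of a large matrix at once, and the blocks need not be related to each other.

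The second lemma lets us replace characters by polynomials of the degree that Lemma~\ref{l:toeplitz} permits. From now on $\xi=10^{-6}$.

\begin{lemma}\label{l:taylor}
Let $\lambda_1,\dots,\lambda_t$ lie on the unit circle. There is a multilinear polynomial $Q$ of degree at most $t/60$ such that
\[
\Big|Q(y)-\prod_{i=1}^t\lambda_i^{y_i}\Big|\le e^{-t/60}
\]
for all but a fraction at most $2e^{-\xi t}$ of $y\in\{0,1\}^t$.
\end{lemma}

\subsection{Covering orbits by cubes}
Let $t\ge1$, and let a finite abelian group $\Gamma$ act on a finite set $X$, with all orbits of size at least $8^t$. Choose $g_1,\dots,g_t\in\Gamma$ independently and uniformly, and put $g(d)=\prod_ig_i^{d_i}$ for $d\in\bbZ^t$. Independently, form a set $P\subseteq X$ by including each point with probability $t2^{-t}$.

We say that $a\in X$ is \emph{placed} if the $2^t$ points $g(x)^{-1}\cdot a$, for $x\in\{0,1\}^t$, are distinct and at least one of them lies in $P$. In that case choose $x(a)$ uniformly among the $x$ for which this point lies in $P$, and call the point $p(a)$. Thus
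\[
a=g(x(a))\cdot p(a).
\]

\begin{lemma}\label{l:place}
We have $\bbE|P|=t2^{-t}|X|$. Each $a\in X$ is placed with probability at least $1-2^{1-t}$. Conditionally on $g_1,\dots,g_t$ and on $a$ being placed, $x(a)$ is uniform on $\{0,1\}^t$.
\end{lemma}

Covering both the rows and the columns in this way deals with elements whose conjugation orbits are large.

\begin{proposition}\label{p:two}
Let $H\le G$ be abelian and act by conjugation. Let $X\subseteq G$ be a union of orbits of size at least $8^t$, and let $\phi$ be an orbit character. Then $(\phi(w(a,b)))_{a,b\in X}$ is $O(e^{-\xi t})$-reducible.
\end{proposition}

When $a$ has a small orbit, most of the symmetry fixes $a$ and so constrains its row. It is then enough to cover the columns.

\begin{proposition}\label{p:one}
Let $X,Y\subseteq G$ and $K=e^{\xi t/3}$. Suppose that $Y$ is partitioned into sets $Y_\nu$ of size at least $8^t$, and that a finite abelian group $\Gamma_\nu$ acts transitively on $Y_\nu$. Fix $b_\nu\in Y_\nu$. Let $M$ be a matrix on $X\times Y$ such that each function
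\[
\Gamma_\nu\ni s\mapsto M(a,s\cdot b_\nu)
\]
is a sum of at most $K^2$ terms $\beta\chi(s)$, where $\chi$ is a character and $|\beta|\le1$. Then $M$ is $O(1/K)$-reducible.
\end{proposition}

To prove Theorem~\ref{t:main}, we divide $G\times G$ into five rectangles according to the sizes of the orbits, and show that one of these two propositions applies to each.

\section{The case of group multiplication}\label{s:mult}

The networks of Theorem~\ref{t:main} are accurate, but they need not have small squared loss. For $w=ab$, zero loss requires width at least $n$, since the outputs must span $\bbR^G$. We now show that width can control generalization in this range too.

\subsection{The spread of a network}
Some condition besides width is necessary. Given a network which implements $\delta_f$, we can use $n$ more neurons to add $2$ to the score of one fixed label at every unsampled pair. The new network has zero training loss and predicts the same label at all unseen pairs.

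Define the \emph{spread} of $W$ to be the least integer $k\ge1$ such that the sum of $T_W(a,b,c)^2$ is
\begin{itemize}
\item at most $k$ whenever two of the indices are fixed,
\item at most $k^2$ whenever one of the indices is fixed, and
\item at most $k^3$ over all triples.
\end{itemize}
The spread depends only on the outputs of the network, and it can be computed without any labels. For the multiplication tensor the three sums are $1$, $n$ and $n^2$, so its spread is $\lceil n^{2/3}\rceil$.

We say that $W$ \emph{fits} $\cS$ if $|T_W(a,b,c)-\delta_f(a,b,c)|\le1/6$ for every sampled pair $(a,b)$ and every $c$.

\begin{theorem}\label{t:spread}
Fix an operation $f$ and integers $m,k\ge1$. With probability at least $1-1/n$ over $\cS$, every network of width at most $m$ and spread at most $k$ which fits $\cS$ satisfies
\[
\err(W)=O\Big(\frac{(mk+n)\log^2n}{N}\Big).
\]
\end{theorem}

\subsection{The role of fast matrix multiplication}
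Let $\omega$ be the exponent of matrix multiplication over $\bbC$.

\begin{corollary}\label{c:mult}
For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for $w=ab$ and every finite group. The class of networks with width at most $C_\epsilon n^{\omega/2+\epsilon}$ and spread at most $2n^{2/3}$ contains a network with $T_W=\delta_w$. With probability at least $1-1/n$, every member of this class which fits $\cS$ has
\[
\err(W)=O_\epsilon\big(n^{\omega/2+2/3+2\epsilon}/N\big).
\]
\end{corollary}

This gives generalization from a polynomially small fraction of the table because $\omega<8/3$. The schoolbook exponent $3$ and Strassen's exponent $\log_27$ would not suffice. By the bound $\omega<2.38$ of Coppersmith and Winograd \cite{cw}, a sample of size $n^{1.86}$ is enough. The bound $\omega\le9/4$ of the recent preprint \cite{openai} lowers this to $n^{43/24+\epsilon}$, for any $\epsilon>0$.

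\section{Related work}

\subsection{Learning group operations}
The task and the Hadamard model are taken from \cite{slt}, as is the proposal that limited width accounts for generalization on words. The rank bound proved there for all groups and words is $n(n-1)+1$. It concerns exact implementation of $\delta_w$, which is a stronger requirement than ours.

Most other theoretical work treats multiplication. Morwani et al.\ \cite{morwani} describe maximum-margin solutions, and Mohamadi et al.\ \cite{mohamadi} prove generalization for modular addition under a bound on the weights. He et al.\ \cite{he} analyze the emergence of irreducible representations under a projected gradient flow on the full table. Marchetti et al.\ \cite{marchetti} study products of sequences of group elements.

\subsection{Matrix non-rigidity}
A matrix is non-rigid if changing a small number of entries greatly lowers its rank. Alman and Williams \cite{aw} proved this for the Walsh--Hadamard matrix. Dvir and Edelman \cite{de}, and then Dvir and Liu \cite{dl}, proved non-rigidity results for matrices invariant under abelian groups, and Alman \cite{alman} treated Kronecker products. The two ideas behind Lemmas~\ref{l:toeplitz} and~\ref{l:taylor} come from this line of work. One is to cut a polynomial expansion just below the middle degree. The other is to approximate a function only on the range where its argument concentrates.

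Our application needs a form of these ideas which works for every abelian group and every system of stabilizers. It must also allow a character which changes from one diagonal of the matrix to the next, because conjugation moves the label along with the inputs.

\subsection{Counting and compression}
Proposition~\ref{p:count} uses the sign-pattern method of \cite{afr,gj}. Lemma~\ref{l:decode} is a use of error-correcting output codes \cite{db}, and the random choice of characters in Lemma~\ref{l:code} is the usual construction of a small-bias set. Theorem~\ref{t:spread} applies the count sketch of Charikar, Chen and Farach-Colton \cite{ccf} to each of the three indices. Proving generalization by compressing a trained network is the approach of Arora et al.\ \cite{arora}.

\section{Summary and Discussion}

\subsection{Summary}
Every word in every large finite group can be predicted with accuracy $1-o(1)$ by a network which is too narrow to memorize a random table. Maximizing training accuracy at that width therefore learns the word from a vanishing fraction of its table. For multiplication, generalization extends to widths which allow zero loss, provided that the spread of the output is controlled.

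\subsection{Optimization and constants}
We do not know an efficient way to maximize training accuracy under the width limit, and we make no claim about gradient descent. Our networks may have very large scores at the pairs on which they err, so the usual losses need not favor them. The constant $c$ produced by the proof is extremely small. Theorem~\ref{t:main} gives no numerical information about the small groups used in experiments.

\subsection{Perfect accuracy and polynomial savings}
Two questions remain open. The first is whether width $o(n)$ suffices for accuracy exactly one, uniformly over groups and words. The second is whether width $n^{1-\Omega(1)}$ suffices for accuracy $1-o(1)$ in all groups. For the alternating groups, our method would have to be extended to non-commuting symmetries.

\appendix
\section{Proofs of statements}\label{s:proofs}

\subsection{Proofs for Section~\ref{s:analysis}}

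\begin{proof}[Proof of Proposition~\ref{p:count}]
For (1), identify $G$ with $\{1,\dots,n\}$. The score $2f(a,b)c-c^2$ has its unique maximum at $c=f(a,b)$. The matrix $(f(a,b))$ has rank at most $n$, so this tensor has rank at most $n+1$.

The predictions of a network, including the positions of ties, are determined by the signs of $T_W(a,b,c)-T_W(a,b,c')$. At width $m$ these are at most $n^4$ cubic polynomials in $3mn$ variables. By \eqref{e:warren}, the number of prediction tables is at most
\[
(66n^4)^{3mn}\le e^{33mn\log n}.
\]
A fixed table is correct on more than half of the pairs of a random operation with probability at most $2^{n^2}n^{-n^2/2}$. A union bound with $m\le n/100$ proves (2).

For a fixed table, the deviation in (3) is exceeded with probability at most $2e^{-50mn\log n}$, by Hoeffding's inequality. Another union bound proves (3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:code}]
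In each orbit $O$ fix a point $c_O$. Independently for each orbit, choose a uniform sign $\sigma_O$ and a uniform character $\chi_O$ of $H$ which is trivial on the stabilizer of $c_O$. Then
\[
\phi(s\cdot c_O)=\sigma_O\chi_O(s)
\]
defines an orbit character. For $c\ne c'$ we have $\bbE\,\phi(c)\overline{\phi(c')}=0$. This follows from independence of the signs when the orbits differ, and from orthogonality of characters when they agree.

Take $k$ independent copies of $\phi$. A given pair violates the required inequality with probability at most $e^{-k/8}$, and $n^2e^{-k/8}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:decode}]
Let $L_j$ be the low-rank matrix for $\phi_j$, extended by zero to $G\times G$, and put
\[
T(a,b,c)=\frac1k\Re\sum_{j=1}^kL_j(a,b)\overline{\phi_j(c)}.
\]
The real matrices $\Re L_j$ and $\Im L_j$ have rank at most $2\epsilon n$. Hence $T$ has real tensor rank at most $4k\epsilon n$, and it vanishes for $(a,b)\notin X\times Y$.

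All but $k\epsilon n^2$ pairs in $X\times Y$ satisfy $|L_j(a,b)-\phi_j(w(a,b))|\le1/10$ for every $j$. At such a pair the true label has score at least $9/10$, and every other label has score at most $6/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:toeplitz}]
Identify $\{-1,0,1\}^t$ with $\bbZ_3^t$ and expand each $f_S$ in characters. By linearity, it suffices to treat
\[
M(x,y)=v(x)\overline{v(y)}\,y^S,\qquad v(x)=\zeta^{\theta\cdot x},
\]
with $\theta\in\bbZ_3^t$ and $|S|\le t/60$.

Let $j$ be a most frequent value among the coordinates of $\theta$, and let $J=\{i:\theta_i\ne j\}$. Then $|J|\le2t/3$ and
\[
v(x)=\zeta^{j|x|}\prod_{i\in J}\big(1+(\zeta^{\theta_i-j}-1)x_i\big).
\]
Expand the product and write $v=\ell+r$, where $\ell$ collects the terms $\zeta^{j|x|}x^I$ with $|I|\le7t/15$. Then
\[
M(x,y)=\ell(x)\overline{v(y)}y^S+r(x)\overline{\ell(y)}y^S+r(x)\overline{r(y)}y^S.
\]
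The columns of the first term lie in $U$. The rows of the second lie in $U$ as well, since $y^Iy^S=y^{I\cup S}$ and $7t/15+t/60=29t/60$.

If the third term is non-zero at $(x,y)$, then each of $x$ and $y$ has more than $7t/15$ ones in $J$. In that case
\[
\sum_ix_iy_i>\frac{14t}{15}-|J|\ge\frac{4t}{15},
\]
so $(x,y)\in\Pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:taylor}]
Write $\iota=\sqrt{-1}$ and $\lambda_i=e^{\iota\theta_i}$, with $|\theta_i|\le\pi$. Put $u(y)=\sum_i\theta_i(y_i-1/2)$, so that $\prod_i\lambda_i^{y_i}=\beta e^{\iota u(y)}$ for a constant $\beta$ of modulus one. Let $D=\lfloor t/60\rfloor$ and
\[
Q(y)=\beta\sum_{j=0}^D\frac{(\iota u(y))^j}{j!},
\]
made multilinear by means of $y_i^2=y_i$. If $|u(y)|\le t/450$, the error is at most
\[
\frac{|u(y)|^{D+1}}{(D+1)!}\le\Big(\frac{e|u(y)|}{D+1}\Big)^{D+1}\le\Big(\frac{2e}{15}\Big)^{D+1}\le e^{-t/60},
\]
because $e^2<15/2$. By Hoeffding's inequality, the fraction of $y$ with $|u(y)|>t/450$ is at most
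\[
2\exp\Big(-\frac{2t}{450^2\pi^2}\Big)\le2e^{-\xi t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:place}]
The formula for $\bbE|P|$ is immediate. If $x\ne x'$, then some coordinate of $x-x'$ is $\pm1$, so $g(x-x')$ is uniform in $\Gamma$. It fixes $a$ with probability at most $8^{-t}$. The points $g(x)^{-1}\cdot a$ are therefore distinct except with probability at most $4^t8^{-t}=2^{-t}$.

Fix generators for which they are distinct. These points then belong to $P$ independently, each with probability $t2^{-t}$, and none does with probability at most $e^{-t}\le2^{-t}$. The law of the set of successful $x$ is invariant under permutations of $\{0,1\}^t$, which gives the last assertion.
\end{proof}

In the next two proofs we may assume that $t\ge200$. For smaller $t$ we can enlarge the implied constants, since every matrix is $1$-reducible. Given generators $g_1,\dots,g_t$ and a character $\chi$, we write $Q_\chi$ for the polynomial of Lemma~\ref{l:taylor} with $\lambda_i=\chi(g_i)$. We call $y$ \emph{bad for $\chi$} if $|Q_\chi(y)-\chi(g(y))|>e^{-t/60}$.

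\begin{proof}[Proof of Proposition~\ref{p:two}]
Choose random generators in $H$. Using these same generators, carry out two independent placements of $X$. The first has base set $P$ and writes placed rows as $a=g(x(a))\cdot p(a)$. The second has base set $P'$ and writes placed columns as $b=g(y(b))\cdot p'(b)$.

Fix $p\in P$ and $p'\in P'$. For $d\in\{-1,0,1\}^t$ put $c_d=w(g(d)\cdot p,p')$. Since $H$ is abelian, \eqref{e:conj} gives
\begin{equation}\label{e:block}
w(g(x)\cdot p,\,g(y)\cdot p')=g(y)\cdot c_{x-y}.
\end{equation}
The value of $\phi$ at this element is $\phi(c_{x-y})\chi_{c_{x-y}}(g(y))$. We approximate it by
\[
M^{p,p'}(x,y)=\phi(c_{x-y})\,Q_{\chi_{c_{x-y}}}(y).
\]
This is a polynomial in $y$ of degree at most $t/60$, whose coefficients are functions of $x-y$. Lemma~\ref{l:toeplitz} gives $M^{p,p'}=L_1^{p,p'}+L_2^{p,p'}$ outside $\Pi$.

For $i=1,2$, define
\[
L_i(a,b)=L_i^{p(a),p'(b)}(x(a),y(b))
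\]
if the row $a$ and the column $b$ are both placed, and $L_i(a,b)=0$ otherwise. Let $L=L_1+L_2$. Each column of $L_1$ is a sum over $p\in P$ of functions which equal $u(x(a))$ on $\{a:p(a)=p\}$, for some $u\in U$, and vanish elsewhere. Thus $\rank L_1\le|P|\dim U$. In the same way $\rank L_2\le|P'|\dim U$. By \eqref{e:small} and Lemma~\ref{l:place},
\[
\bbE\rank L\le6te^{-t/1800}n.
\]

Now fix $a,b\in X$. If both are placed, then \eqref{e:block} shows that $c_{x(a)-y(b)}$ lies in the orbit of $w(a,b)$. The character used at this entry is therefore $\chi_{w(a,b)}$, which does not depend on any of the random choices. Hence
\[
|L(a,b)-\phi(w(a,b))|\le e^{-t/60}\le1/10
\]
unless one of the following occurs:
\begin{itemize}
\item the row $a$ or the column $b$ is not placed;
\item $(x(a),y(b))\in\Pi$;
\item $y(b)$ is bad for $\chi_{w(a,b)}$.
\end{itemize}
Conditionally on the generators and on both being placed, $x(a)$ and $y(b)$ are independent and uniform. The total probability of these events is thus at most
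\[
2^{2-t}+e^{-t/1800}+2e^{-\xi t}\le7e^{-\xi t}.
\]

Let $E$ be the number of entries at which the approximation fails. We have shown that $n^{-1}\rank L+n^{-2}E$ has expectation $O(e^{-\xi t})$. An outcome at which it does not exceed its expectation proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:one}]
Choose generators and a placement separately in each $Y_\nu$, with base set $P_\nu$. Write a placed column as $b=g(y(b))\cdot p(b)$. For $p\in P_\nu$ fix $s_p\in\Gamma_\nu$ with $p=s_p\cdot b_\nu$.

For each $a$ and $\nu$, fix in advance an expansion $M(a,s\cdot b_\nu)=\sum_j\beta_j\chi_j(s)$ as in the hypothesis. For a placed $b\in Y_\nu$ we then have
\[
M(a,b)=\sum_j\beta_j\chi_j(s_{p(b)})\,\chi_j(g(y(b))).
\]
Define $L(a,b)$ by replacing the last factor in each term by $Q_{\chi_j}(y(b))$. Set $L(a,b)=0$ if $b$ is not placed.

On each set $\{b:p(b)=p\}$, every row of $L$ is a polynomial in $y(b)$ of degree at most $t/60$, and such polynomials lie in $U$. Hence
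\[
\bbE\rank L\le\sum_\nu\bbE|P_\nu|\dim U\le3te^{-t/1800}n.
\]
If $b$ is placed and $y(b)$ is bad for none of the $\chi_j$, then
\[
|L(a,b)-M(a,b)|\le K^2e^{-t/60}\le1/10.
\]
For a fixed entry this condition fails with probability at most $2^{1-t}+2K^2e^{-\xi t}\le4/K$. We conclude by taking expectations, as in the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $H$ be an abelian subgroup of order $h=h(G)$. By enlarging $C_0$, we may assume that $h$ exceeds any fixed constant. Put
\[
t_2=\lfloor\log_8\sqrt h\rfloor,\qquad K=e^{\xi t_2/3},\qquad t_1=\lfloor\log_8K\rfloor.
\]
There is an absolute $c\in(0,1)$ such that $1/K$ and $e^{-\xi t_1}$ are both $O(h^{-2c})$.

Write $H_a$ for the centralizer of $a$ in $H$, so that the conjugation orbit of $a$ has size $[H:H_a]$. Define
\begin{align*}
X_1&=\{a:[H:H_a]\ge K\},&X_0&=G\setminus X_1,\\
Y_1&=\{b:[H:H_b]\ge\sqrt h\},&Y_0&=G\setminus Y_1.
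\end{align*}
The five rectangles
\[
X_1\times X_1,\quad X_0\times Y_1,\quad X_0\times Y_0,\quad(X_1\cap Y_1)\times X_0,\quad(X_1\cap Y_0)\times X_0
\]
partition $G\times G$. We claim that for each rectangle there is an action of $H$ on $G$ such that, for every orbit character $\phi$ of that action, the matrix $\phi(w(a,b))$ on the rectangle is $O(h^{-2c})$-reducible.

We use the following observation twice. Let $\Gamma_0$ have index at most $K$ in a finite abelian group $\Gamma$. Suppose that $F:\Gamma\to\bbC$ has modulus one, and that for every $s\in\Gamma$ the function $s'\mapsto F(ss')/F(s)$ is a character of $\Gamma_0$. On each coset of $\Gamma_0$, the function $F$ then agrees with a unimodular multiple of a character of $\Gamma$. Expanding the indicators of the cosets in characters writes $F$ as a sum of at most $K^2$ terms $\beta\chi$ with $|\beta|\le1$.

\smallskip
\emph{The rectangle $X_1\times X_1$.} Use conjugation, and apply Proposition~\ref{p:two} with $t=t_1$.

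\smallskip
\emph{The rectangle $X_0\times Y_1$.} Use conjugation again. Partition $Y_1$ into its orbits, which have size at least $\sqrt h\ge8^{t_2}$. For $a\in X_0$ and $b\in Y_1$, let $F(s)=\phi(w(a,s\cdot b))$ for $s\in H$. If $s'\in H_a$, then \eqref{e:conj} gives
\[
w(a,s's\cdot b)=s'\cdot w(a,s\cdot b).
\]
Thus $F(ss')/F(s)=\chi_{w(a,s\cdot b)}(s')$. The observation applies with $\Gamma=H$ and $\Gamma_0=H_a$, and the claim follows from Proposition~\ref{p:one} with $t=t_2$.

\smallskip
\emph{The rectangle $X_0\times Y_0$.} Use right multiplication, so that $\phi(cz)=\chi_c(z)\phi(c)$ for $z\in H$. Since $H$ is abelian, $H_{bz}=H_b$ for all $z\in H$. The sets $bH_b$, for $b\in Y_0$, therefore partition $Y_0$. Each has size greater than $\sqrt h$, and $H_b$ acts on it transitively by right multiplication.

For $a\in X_0$ and $b\in Y_0$, let $F(z)=\phi(w(a,bz))$ for $z\in H_b$. An element $z'\in H_a\cap H_b$ commutes with $a$ and with $bz$, so \eqref{e:cent} gives
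\[
F(zz')/F(z)=\chi_{w(a,bz)}(z')^{e_b}.
\]
Moreover $[H_b:H_a\cap H_b]\le[H:H_a]<K$. The observation applies with $\Gamma=H_b$ and $\Gamma_0=H_a\cap H_b$, and we use Proposition~\ref{p:one} with $t=t_2$ once more.

\smallskip
\emph{The last two rectangles.} Apply the preceding two cases to the word with its letters exchanged, then transpose and pass to submatrices.

\smallskip
This proves the claim. By Lemmas~\ref{l:code} and~\ref{l:decode}, each rectangle has a network whose scores vanish outside it. Taking all their neurons together gives a network $W$ with
\[
|W|=O(nh^{-2c}\log n),\qquad\err(W)=O(h^{-2c}\log n).
\]
Finally, $\log n=O(h^c)$ by \eqref{e:pyber}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:learn}]
We have $m=O(nh^{-c})$. The deviation in Proposition~\ref{p:count}(3) is therefore $O(h^{-c/4}\sqrt{\log n})$, which is $O(h^{-c/5})$ by \eqref{e:pyber}. This proves (1).

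Let $W^*$ be the network of Theorem~\ref{t:main}. A minimizer $W$ satisfies $\err_\cS(W)\le\err_\cS(W^*)$. Applying (1) to both networks gives $\err(W)\le\err(W^*)+O(h^{-c/5})$, which proves (2).
\end{proof}

\subsection{Proofs for Section~\ref{s:mult}}

\begin{proof}[Proof of Theorem~\ref{t:spread}]
We first compress a network, and then count the possible results.

\smallskip
\emph{Compression.} Let $T=T_W$, where $W$ has width at most $m$ and spread at most $k$, and put $q=1008k$. Choose independent uniform maps $\pi_1,\pi_2,\pi_3:G\to\{1,\dots,q\}$ and $\sigma_1,\sigma_2,\sigma_3:G\to\{\pm1\}$. For $v=(a,b,c)$ write $\pi(v)=(\pi_1(a),\pi_2(b),\pi_3(c))$ and $\sigma(v)=\sigma_1(a)\sigma_2(b)\sigma_3(c)$. Define
\[
Z(u)=\sum_{v:\,\pi(v)=u}\sigma(v)T(v),\qquad\widehat T(v)=\sigma(v)Z(\pi(v)).
\]
The $q\times q\times q$ tensor $Z$ is obtained by applying a linear map to each factor of $T$, so its rank is at most $m$.

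The signs $\sigma(v')$ are pairwise orthogonal. If $v'$ differs from $v$ in $j$ coordinates, then $\pi(v')=\pi(v)$ with probability $q^{-j}$. The definition of the spread now gives
\[
\bbE\big(\widehat T(v)-T(v)\big)^2\le\frac{3k}q+\frac{3k^2}{q^2}+\frac{k^3}{q^3}\le\frac{7k}q=\frac1{144}.
\]
Hence $|\widehat T(v)-T(v)|\ge1/6$ with probability at most $1/4$.

Let $r$ be the least odd integer which is at least $25\log n$, and let $\widetilde T$ be the entrywise median of $r$ independent copies of $\widehat T$. At a given entry, $|\widetilde T-T|\ge1/6$ with probability at most $e^{-r/8}<n^{-3}$. So for some choice of the maps,
\begin{equation}\label{e:median}
|\widetilde T(v)-T(v)|<1/6\qquad\text{for all }v.
\end{equation}
Fix such a choice. Let $X_W$ be the set of pairs $(a,b)$ at which $\widetilde T(a,b,f(a,b))>2/3$ and $\widetilde T(a,b,c)<1/3$ for all other $c$. By \eqref{e:median}, the network $W$ is correct on $X_W$. If $W$ fits $\cS$, then every sampled pair lies in $X_W$.

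\smallskip
\emph{Counting.} There are $(2q)^{3nr}$ choices of maps for the $r$ copies. Once they are fixed, $X_W$ is determined by the signs of the $2rn^3$ quantities $\widehat T(v)-1/3$ and $\widehat T(v)-2/3$. These are cubic polynomials in the $3rmq$ parameters of the compressed tensors. By \eqref{e:warren}, all the sets $X_W$ lie in a family $\mathcal X$, independent of $\cS$, with
\[
\log|\mathcal X|\le3nr\log(2q)+3rmq\log(132rn^3)=O\big((mk+n)\log^2n\big).
\]
For the first term we used $\log k\le\log n+k/n$.

A set which omits a fraction at least $\epsilon$ of $G\times G$ contains the whole sample with probability at most $e^{-\epsilon N}$. A union bound over $\mathcal X$, with $\epsilon=(\log|\mathcal X|+\log n)/N$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:mult}]
For $w=ab$, the tensor $\delta_w$ is the structure tensor of $\bbC[G]$. This algebra is a product of matrix algebras of sizes $d_i$, with $\sum_id_i^2=n$. Its complex rank is therefore
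\[
O_\epsilon\Big(\sum_id_i^{\omega+2\epsilon}\Big)=O_\epsilon(n^{\omega/2+\epsilon}),
\]
where we used $\omega\ge2$. The real part of a complex tensor of rank one has real rank at most four, so the real rank obeys the same bound. The spread is $\lceil n^{2/3}\rceil\le2n^{2/3}$. Now apply Theorem~\ref{t:spread}, and use $\log^2n=O_\epsilon(n^\epsilon)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alman} J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. In \emph{STOC}, 2021.

\bibitem{aw} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem{afr} N. Alon, P. Frankl, and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.

\bibitem{arora} S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. In \emph{ICML}, 2018.

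\bibitem{barry} M. J. J. Barry. Large abelian subgroups of Chevalley groups. \emph{J. Austral. Math. Soc. Ser. A}, 27, 1979.

\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{chughtai} B. Chughtai, L. Chan, and N. Nanda. A toy model of universality: reverse engineering how networks learn group operations. In \emph{ICML}, 2023.

\bibitem{cw} D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9, 1990.

\bibitem{db} T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{J. Artificial Intelligence Res.}, 2, 1995.

\bibitem{de} Z. Dvir and B. L. Edelman. Matrix rigidity and the Croot--Lev--Pach lemma. \emph{Theory Comput.}, 15, 2019.

\bibitem{dl} Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. \emph{Theory Comput.}, 16, 2020.

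\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{gromov} A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.

\bibitem{hall} P. Hall. The Eulerian functions of a group. \emph{Quart. J. Math.}, 7, 1936.

\bibitem{he} J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.

\bibitem{marchetti} G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655, 2026.

\bibitem{mohamadi} M. A. Mohamadi, Z. Li, L. Wu, and D. J. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. In \emph{ICML}, 2024.

\bibitem{morwani} D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. In \emph{ICLR}, 2024.

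\bibitem{openai} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{power} A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

\bibitem{pyber} L. Pyber. How abelian is a finite group? In \emph{The Mathematics of Paul Erd\H{o}s I}. Springer, 1997.

\bibitem{slt} M. Shutman, O. Louidor, and R. Tessler. Learning words in groups: fusion algebras, tensor ranks and grokking. arXiv:2509.06931, 2025.

\bibitem{vdovin} E. P. Vdovin. Large abelian unipotent subgroups of finite Chevalley groups. \emph{Algebra and Logic}, 40, 2001.

\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\end{thebibliography}

\end{document}
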